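# Optimal Training of Transformers under Layer Normalization: Only the First Sublayer Is Blind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pre-LN or Peri-LN sublayer reads the direction of each token but not its norm. The optimal control analysis of these architectures, however, lets each sublayer act on the whole hidden state. We determine the optimal training loss when sublayers see only normalized states. In the non-parametric setting, for every input distribution and every dimension $d\ge3$, the missing norm constrains only the first sublayer: the Bellman recursion gives the exact optimal value from the second sublayer on. The reason is that sublayers can pass messages to one another by steering tokens into Nikodym sets. In particular, two Pre-LN feedforward sublayers are universal approximators without any extra residual dimension. This communication costs backward stability. For squared and cross-entropy losses, Peri-LN training can have no minimizer, and coming within $\varepsilon$ of the optimum forces a local sensitivity of order at least $\varepsilon^{-1/2}$. The bound is exponential for $d=3$ and superpolynomial for $d=4$. For $d=2$ the formula for the optimal loss fails.

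## I. Introduction

Most current Transformers normalize the hidden state before each attention or feedforward module. Pre-LN [2] does only this, while Peri-LN [3] also normalizes the output of the module. Kan et al. [1] compared the two placements by treating training as a discrete-time optimal control problem. Output normalization confines each residual step to an ellipsoid. From this they derive a finite Hamiltonian, a Bellman equation and a unique optimal velocity, and they conclude that Peri-LN training is well-posed.

That derivation lets the velocity depend on the entire hidden state. The input normalization, however, makes the velocity constant along every ray from the origin. Each sublayer is thus a controller that observes only part of the state and does not know what earlier sublayers observed. It has been known since Witsenhausen [4] that ordinary dynamic programming can fail for such problems. We therefore ask: *is the Bellman value the optimal loss of the architecture, and if not, what is?*

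A residual step turns a short token through a larger angle than a long one, so two consecutive directions and the step between them determine the norm. The difficulty is that no sublayer sees two directions. We show that a sublayer can write any finite message into the direction of a token by an arbitrarily small change of its step, without knowing how far that step will turn the token.

Our contributions are the following.

- We show that all sublayers after the first can act as if they saw the whole input. This gives an exact formula for the optimal loss under both placements (Theorems 1 and 2).
- We deduce that two Pre-LN feedforward sublayers, and Pre-LN Transformers with three blocks, are universal without extra residual dimensions (Corollary 3).
- We show that Peri-LN training is ill-posed for a broad class of convex losses, and we bound from below the sensitivity of every near-optimal network (Theorem 4).

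Related work is reviewed in Appendix A. All proofs are in Appendices B–D.

## II. Background and Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and Lebesgue measure. Let $\pi(x)=x/|x|$, with $\pi(0)$ a fixed unit vector. On matrices $\pi$ acts column by column.

**Normalized sublayers.** The input $X_0\in\mathbb R^{d\times n}$ is a random matrix whose $n$ columns (tokens) are almost surely nonzero. A network with $N\ge2$ sublayers computes

$$X_i=X_{i-1}+f_i(\Theta_{i-1}),\qquad \Theta_{i-1}=\pi(X_{i-1}),\qquad i=1,\dots,N. \tag{1}$$

The module $f_i:(S^{d-1})^n\to\mathcal V_i$ takes values in

$$\mathcal V_i=\mathbb R^{d\times n}\quad\text{(Pre-LN)},\qquad \mathcal V_i=\mathcal E_i^{\,n}\quad\text{(Peri-LN)}.$$

Here $\mathcal E_i=\Delta t\,(\beta_i+\sqrt d\,\Gamma_iS^{d-1})$ is the ellipsoid given by a fixed invertible gain $\Gamma_i$, a bias $\beta_i$ and a residual step size $\Delta t>0$.

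Equation (1) uses RMSNorm. Under LayerNorm with scalar output gains, the centered states obey (1) in the hyperplane $\mathbf 1^\perp$, so our results apply to them with $d-1$ in place of $d$. As in [1], the normalization has no stabilizing constant in its denominator.

**The training problem.** Following the non-parametric formulation of [1], we optimize over all bounded Borel modules. For a loss $G(Z,y)\ge0$, put $\ell(X_0,Z)=\mathbb E[G(Z,y)\mid X_0]$. The objective is

$$J(f)=\mathbb E\,\ell(X_0,X_N).$$

We assume that $\ell$ is Borel and continuous in $Z$, and that $\mathbb E\sup_{|Z-X_0|\le R}\ell(X_0,Z)<\infty$ for every $R$.

**The Bellman recursion.** For controllers with full information, the value functions are

$$\Phi_N(X_0;Z)=\ell(X_0,Z),\qquad \Phi_{i-1}(X_0;Z)=\inf_{V\in\mathcal V_i}\Phi_i(X_0;Z+V). \tag{2}$$

This is the recursion of [1], except that we condition on the input, since the network does not see the label. The full-information value is $J_{\rm full}=\mathbb E\,\Phi_0(X_0;X_0)$.

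## III. Optimal Loss under Layer Normalization

In this section we first describe the trajectories that normalized networks can follow. We then compute the optimal loss.

### A. Recovering the Hidden Norm

A *plan* is a sequence of bounded steps $V_i\in\mathcal V_i$ such that $V_1$ is a Borel function of $\Theta_0$ and $V_2,\dots,V_N$ are Borel functions of $X_0$. The steps of any network form a plan. The converse holds up to an arbitrarily small error.

**Theorem 1 (Only the first sublayer is blind).** *Let $d\ge3$. For every plan and every $\varepsilon>0$, there is a network with smooth modules such that*

$$\mathbb P\Big(\max_i|f_i(\Theta_{i-1})-V_i|>\varepsilon\Big)<\varepsilon .$$

*Under Pre-LN, one can also require $\sup|f_i|\le\sup|V_i|+\varepsilon$. If $n=1$, the modules can instead be taken to be one-hidden-layer networks with any continuous non-polynomial activation, followed under Peri-LN by the output normalization.*

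The idea is easiest to see for $d=3$. A step moves the direction of a token along a great circle. The sublayer chooses the circle, but the unknown norm determines the distance traveled. A message can therefore be read reliably only if most of an arc lies in a region reserved for that message. Each region must contain such an arc for every starting direction, and different regions must be nearly disjoint. Nikodym sets, which contain many arcs and have tiny area, meet both requirements.

### B. The Value of the Training Problem

Fix a regular conditional law of $X_0$ given $\Theta_0$, and define

$$J^*=\mathbb E\Big[\inf_{V\in\mathcal V_1}\mathbb E\big[\Phi_1(X_0;X_0+V)\,\big|\,\Theta_0\big]\Big]. \tag{3}$$

**Theorem 2 (Optimal loss).** *Every network satisfies $J(f)\ge J^*$. If $d\ge3$, then $\inf_fJ(f)=J^*$. The infimum is the same over each class of modules in Theorem 1.*

Thus the Bellman value needs exactly one correction: the first step must be chosen before the norms are known. Under Pre-LN the correction vanishes, and $J^*=\mathbb E\inf_Z\ell(X_0,Z)$ is the Bayes risk. Under Peri-LN, if $\ell$ is $\lambda$-Lipschitz in $Z$, then so is $\Phi_1$, and

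$$0\le J^*-J_{\rm full}\le\lambda\operatorname{diam}\mathcal V_1=\mathcal O(\Delta t)$$

uniformly in the depth.

### C. Universality without Extra Dimensions

The usual way to carry a norm through layer normalization is to append a constant coordinate [5]. With skip connections this is unnecessary.

**Corollary 3.** *Let $d\ge3$ and $1\le p<\infty$, and let $X_0$ be bounded. In each of the following cases, $\mathbb E|X_N-F(X_0)|^p$ can be made arbitrarily small.*

*(a) $n=1$, the map $F:\mathbb R^d\to\mathbb R^d$ is bounded and Borel, and the network consists of two Pre-LN feedforward sublayers. The first module can be taken arbitrarily small in the supremum norm.*

*(b) The map $F:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ is continuous and permutation equivariant, and the network is a Pre-LN Transformer with three blocks, one unmasked softmax head and residual dimension $d$.*

The depth in (a) is optimal, because a single sublayer translates each ray rigidly.

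## IV. Backward Instability of Near-Optimal Peri-LN

The networks in Theorem 1 oscillate on very fine scales. We now show that large sensitivity is unavoidable, even for smooth data and a single label.

Let $n=1$ and $d\ge2$. Let every $\mathcal E_i$ be the sphere of radius $\gamma\in(0,\frac12]$ about the origin. Let $X_0$ take values in the shell $\{1\le|x|\le2\}$ and have a smooth positive density there. Let $\ell(x,z)=G(z)$, where $G:\mathbb R^d\to[0,\infty)$ is convex and real-analytic and satisfies the following conditions.

- **(G1)** For some unit vector $e$, we have $\langle\nabla G(z),e\rangle<0$ whenever $|z|\le2+N\gamma$.
- **(G2)** $G$ is not a function of a single linear form.

These conditions hold for the squared loss $|z-y|^2$ when $|y|>2+N\gamma$. They also hold for the cross-entropy loss $\log\sum_k\exp\langle w_k-w_1,z\rangle$ when the class vectors $w_k$ are distinct and not collinear and $w_1$ is a vertex of their convex hull. Condition (G2) cannot be dropped: if (G1) holds and (G2) fails, constant modules are optimal.

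**Theorem 4 (Ill-posedness of Peri-LN).** *In this setting there are $c,\varepsilon_0>0$ with the following properties. For any network, let $\varepsilon=J(f)-J^*$, and let $L\in[0,\infty]$ be the Lipschitz constant of $f_2$.*

*(a) We always have $\varepsilon>0$. If $\varepsilon\le\varepsilon_0$, then $L\ge c\,\varepsilon^{-1/2}$.*

*(b) If $d=3$ and $\varepsilon\le\varepsilon_0$, then $L\ge\exp(c\,\varepsilon^{-1/2})$.*

*(c) If $d=4$ and $\varepsilon\le\varepsilon_0$, then $L\ge c_k\,\varepsilon^{-k}$ for every $k\ge1$, where $c_k>0$ does not depend on the network.*

*(d) If $d=2$, then $\varepsilon>\varepsilon_0$.*

For $d\ge3$, Theorem 2 and part (a) show that the training problem has no minimizer, even among discontinuous networks. They also show that $L\to\infty$ along every minimizing sequence. This holds for arbitrarily small $\gamma$, so scaling the residual step does not restore well-posedness. Part (d) shows that Theorems 1 and 2 both fail for $d=2$.

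The large sensitivity occurs at inputs in the support of the data. For $C^1$ modules, the map $\theta\mapsto\pi(\theta+f_1(\theta))$ is homotopic to the identity and hence onto. Since $|X_1|\le\frac52$, some input in the shell gives the second sublayer a local sensitivity $\|\nabla(f_2\circ\pi)(X_1)\|$ of order at least $L$.

The theorem is consistent with the forward bounds of [1], since all hidden states here are bounded. It is also consistent with the invariance of the Peri-LN sensitivity under rescaling of a module, which places no bound on that sensitivity. The conclusion that fails once input normalization is included is the existence of a regular optimal network.

## V. Discussion

Input normalization makes training a decentralized control problem. For $d\ge3$ this changes the optimal value only through the first step, but it can destroy the minimizer. A finite Hamiltonian is therefore not a sufficient test of well-posedness. One must also check that the optimal velocity is a function of what the sublayer observes.

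Our results concern the optimum of the non-parametric problem, and we do not claim that gradient descent finds these constructions. For $n>1$, Theorems 1 and 2 allow general modules on the normalized sequence; standard softmax attention is treated only in Corollary 3(b). A stabilizing constant $\epsilon_{\rm LN}>0$ makes the input normalization injective, although it changes the output of an $L$-Lipschitz module by only $\mathcal O(L\epsilon_{\rm LN})$ away from the origin. We do not know whether the rates in Theorem 4 are sharp. The proof of (c) works in any dimension $d$ for which the Kakeya estimate of Wang and Zahl holds in $\mathbb R^{d-1}$.

## Appendix A. Related Work

The control formulation and the ellipsoidal constraint come from [1]. Figliolia and Millidge [6] point out that a pre-normalized module cannot adapt its output to the norm of a token, and they propose a new architecture in response. Gu et al. [7] bound states and gradients from above over a fixed parameter set. Soleymani et al. [8] prove exponential lower bounds on Lipschitz constants of deep normalized networks. The lower bounds in Theorem 4 are forced by near-optimality and already hold with two sublayers. Nonexistence of minimizers is known for networks of fixed size [9]; here it persists for arbitrary Borel modules.

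Ni et al. [5] prove that an RMSNorm layer between two affine maps needs one extra coordinate to approximate the identity uniformly. Their construction sends that coordinate to infinity. Corollary 3 uses neither an extra coordinate nor large states. The passage from part (a) to part (b) follows the scheme of quantization, contextual coding and lookup of Yun et al. [10], whose model has no normalization.

Encoding information in small perturbations of a control is an idea of Bismut [11] and of Sandell and Athans [12]. In their setting the receiver observes the control, so its low-order digits can carry the message. In ours, the receiver sees neither the control nor the previous state, and the perturbation is scaled by a factor unknown to both parties. We overcome this with Nikodym sets [13], [14]. Lemma 5 is a finite version of that classical construction, proved here for completeness. The projective passage from Nikodym to Kakeya configurations in Appendix D is also standard [15].

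## Appendix B. Signaling through Layer Normalization

We use coordinates $(s,z)$ in the plane and call $z$ the height. The slope of a line is $ds/dz$.

**Lemma 5.** *For every $\kappa\in(0,1)$, there are a Borel set $A\subset\mathbb R^2$, periodic in $s$, and a Borel function $m:\mathbb R^2\to[-\kappa,\kappa]$ such that:*

*(i) every horizontal slice of $A$ has density at most $\kappa$;*

*(ii) $(s+u\,m(s,z),\,z+u)\in A$ whenever $|z|\le1/\kappa$ and $\kappa\le u\le1/\kappa$.*

*Proof.* A *fan* is the union of the lines through a vertex $(s_0,h)$ whose slopes lie in a compact interval $I$. Its slice at height $z$ is an interval of length $|I|\,|z-h|$.

Put $a=\kappa/2$ and let $\delta>0$. Choose heights $a=h_0<\dots<h_k=1/\kappa$ with gaps at most $\delta$. We construct $1$-periodic families $\mathcal F_j$ of fans with vertices at height $h_j$. Each family has finitely many fans per period, their slope intervals have total length $1/a$, and the family covers the half-plane $\{z\le0\}$.

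For $\mathcal F_0$, take the vertices $(i,a)$ with $i\in\mathbb Z$, and $I=[-1/\kappa,1/\kappa]$. To obtain $\mathcal F_{j+1}$, cut each fan of $\mathcal F_j$ into fans whose slope intervals have length at most $\rho$. Slide the vertex of each piece along its middle line to height $h_{j+1}$.

Every slice of a piece keeps its midpoint, and its length changes by at most $\rho\delta$. For $z\le0$ the length increases, so the half-plane remains covered. Moreover, every slice of $\bigcup\mathcal F_{j+1}$ lies within $\rho\delta$ of the corresponding slice of $\bigcup\mathcal F_j$. The number of intervals per period in the latter is bounded independently of $\rho$ and $z$. For small $\rho$, the density of every slice therefore increases by at most $\delta/k$.

The slice of $\bigcup\mathcal F_j$ at height $z$ has density at most $|z-h_j|/a$. Taking the nearest $h_j$, we see that all slices of

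$$A_0=\Big(\bigcup\mathcal F_k\Big)\cap\{a\le z\le1/\kappa\}$$

have density at most $\delta/a+\delta$. Enumerate $\mathcal F_k$. For $z\le0$, let $m_0(s,z)$ be the slope of the line from $(s,z)$ to the vertex of the first fan containing it.

For general $z$, put $\bar z=a\lceil z/a\rceil$ and $m(s,z)=m_0(s,z-\bar z)$. Let $A$ be the union of the sets $A_0+(0,\bar z)$ over $|z|\le1/\kappa$. The number of these sets depends only on $\kappa$, so (i) holds for small $\delta$. Property (ii) holds because $z-\bar z+u\in[a,1/\kappa]$. All slopes lie in $[-1/\kappa,1/\kappa]$, and compressing the $s$-axis by the factor $\kappa^2$ completes the proof. ∎

Let $\mathcal V$ be one of the step sets. Let $X$ be a random matrix whose columns $x_j$ are almost surely nonzero. Call a step $W\in\mathcal V$ *generic for $X$* if its columns satisfy $w_j\ne0$ and $\mathbb P(x_j\in\mathbb Rw_j)=0$. Under Peri-LN, we also require that $w_1$ not belong to the linear tangent space $T_{w_1}\mathcal E$.

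Generic steps are dense in $\mathcal V$. Indeed, only countably many lines through the origin have positive probability, and the points of $\mathcal E$ with $w\in T_w\mathcal E$ lie in an affine hyperplane.

**Lemma 6 (Signaling).** *Let $d\ge3$ and $\Theta=\pi(X)$. Let $M=M(\Theta)\in\{1,\dots,K\}$ be a Borel message, and let $W^1,\dots,W^K$ be generic for $X$. For every $\varepsilon>0$, there are a Borel module $f$ with values in $\mathcal V$ and a Borel decoder $D$ such that:*

*(i) $|f-W^{M}|\le\varepsilon$ everywhere;*

*(ii) the columns of $X'=X+f(\Theta)$ are almost surely nonzero;*

*(iii) $\mathbb P\big(D(\pi(X'))\ne M\big)\le\varepsilon$.*

*Proof.* The first token carries the message.

**Step 1 (A chart for each message).** Fix $k$, and let $w$ be the first column of $W^k$. Since $x_1\notin\mathbb Rw$ almost surely, Fubini's theorem gives a linear form $b$ with $b(w)=0$ and $b(x_1)\ne0$ almost surely. Since $d\ge3$, there is a form $a$, linearly independent of $b$, with $a(w)=0$. Choose also a form $h$ with $h(w)=1$.

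Consider the map $v\mapsto(a(v)/h(v),\,b(v))$ near $w$, defined on $\mathcal E$ under Peri-LN and on $\mathbb R^d$ under Pre-LN. Its differential at $w$ is $(a,b)$, which is onto. Under Peri-LN this follows from $T_w\mathcal E+\mathbb Rw=\mathbb R^d$. Hence there is a continuous curve $v_k(m)$ of admissible steps, defined for small $|m|$, with

$$v_k(0)=w,\qquad b(v_k(m))=0,\qquad a(v_k(m))=m\,h(v_k(m)).$$

Where $b(x)\neq0$, define $p_k(x)=(a(x),h(x))/|b(x)|$. This depends only on $\pi(x)$, and it satisfies the exact identity

$$p_k(x+v_k(m))=p_k(x)+u\,(m,1),\qquad u=\frac{h(v_k(m))}{|b(x)|}. \tag{4}$$

**Step 2 (Encoding).** Take $\kappa$ so small that, for every $k$ and all $|m|\le\kappa$, we have $|v_k(m)-v_k(0)|\le\varepsilon$ and $h(v_k(m))\in[\frac12,2]$. Let $A$ and $m(\cdot)$ be given by Lemma 5. Let $\tau_1,\dots,\tau_K$ be horizontal shifts, uniform over one period and independent of each other and of $X$.

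When $M=k$, let $f$ be $W^k$ with its first column replaced by $v_k\big(m(p_k(x_1)-\tau_k)\big)$. If $p_k(x_1)$ is undefined, let $f=W^k$. Then (i) holds. Property (ii) follows from genericity and from $b(x_1')=b(x_1)\ne0$.

**Step 3 (Decoding).** Let $D$ be the least $l$ such that $p_l(x_1')$ is defined and belongs to $A+\tau_l$. Set $D=1$ if there is no such $l$.

Suppose that $M=k$. By (4) and Lemma 5(ii), we have $p_k(x_1')\in A+\tau_k$ whenever

$$|h(x_1)/b(x_1)|\le1/\kappa\qquad\text{and}\qquad 2\kappa\le|b(x_1)|\le1/(2\kappa).$$

The probability that these inequalities fail tends to zero with $\kappa$. On $\{M=k\}$, the token $x_1'$ depends only on $X$ and $\tau_k$. For $l\ne k$, Lemma 5(i) therefore shows that $p_l(x_1')\in A+\tau_l$ has conditional probability at most $\kappa$.

The error probability, averaged over the shifts, is thus at most $K\kappa+o(1)$ as $\kappa\to0$. Choose $\kappa$ small, and then fix shifts for which the error is at most its average. ∎

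## Appendix C. Optimal Loss and Universality

### Proof of Theorem 1

It suffices to obtain errors bounded by a constant multiple of $\varepsilon$, where the constant may depend on $N$. After a uniformly small change of the plan, each $V_i$ takes finitely many values, and the values of $V_1$ are generic for $X_0$. Let $M=(V_2,\dots,V_N)$, a finite-valued function of $X_0$.

**Step 1 (The second sublayer learns $M$).** For $k\ge1$, let $\Theta^{(k)}$ be a finite-valued Borel function of $\Theta_0$ within distance $1/k$ of $\Theta_0$. Apply Lemma 6 with message $(V_1,\Theta^{(k)})$, nominal step $V_1$ and tolerance $1/k$. As $k\to\infty$, the resulting $\Theta_1$ converges almost surely to $\pi(X_0+V_1)$. The decoded message converges in probability to $(V_1,\Theta_0)$.

Consider a column $r\theta$ of $X_0$, with $|\theta|=1$, and the corresponding column $v$ of $V_1$. By genericity, $\theta'=\pi(r\theta+v)$ is almost surely different from $\pm\theta$. Let $P$ be the orthogonal projection onto $\theta'^\perp$. Then $rP\theta+Pv=0$, so

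$$r=-\langle Pv,P\theta\rangle/|P\theta|^2 .$$

This expression is continuous in $(\theta,\theta',v)$ where $\theta'\ne\pm\theta$. Substituting $\Theta_1$ and the decoded message gives estimates of $X_0$ that are Borel functions of $\Theta_1$ and converge to $X_0$ in probability.

Number the values of $M$ by integers. By Lusin's theorem, some continuous function of $X_0$ equals $M$ with probability at least $1-\varepsilon/2$. Evaluate this function at the estimate and round to the nearest value of $M$. For large $k$, this gives a Borel function $M_1$ of $\Theta_1$ with $\mathbb P(M_1\ne M)\le\varepsilon$. Fix such a $k$.

**Step 2 (Later sublayers relay $M$).** Let $i\ge2$, and suppose that $M_{i-1}$ is a Borel function of $\Theta_{i-1}$ with $\mathbb P(M_{i-1}\ne M)\le(i-1)\varepsilon$. For each value of $M_{i-1}$, choose a step that is generic for $X_{i-1}$ and lies within $\varepsilon$ of the $i$th step prescribed by that value. Apply Lemma 6 with message $M_{i-1}$.

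We obtain a module with $|f_i(\Theta_{i-1})-V_i|\le2\varepsilon$ on $\{M_{i-1}=M\}$. We also obtain a decoded message $M_i$, which is a function of $\Theta_i$, with $\mathbb P(M_i\ne M)\le i\varepsilon$. By induction, the theorem holds with Borel modules, including the bound on $\sup|f_i|$. All states have nonzero columns almost surely.

**Step 3 (Regular modules).** By Lusin's theorem, $f_i$ is continuous on a compact set $C_i$ with $\mathbb P(\Theta_{i-1}\in C_i)\ge1-\varepsilon$.

Under Pre-LN, extend $f_i|_{C_i}$ by Tietze's theorem and project onto the ball of radius $\sup|f_i|$. Under Peri-LN, choose a point of $\mathcal E_i$ that is not an atom of any column of $f_i(\Theta_{i-1})$. We may choose $C_i$ so that all columns of $f_i|_{C_i}$ omit this point. The punctured ellipsoid is homeomorphic to $\mathbb R^{d-1}$, so Tietze's theorem applies again. In both cases, the continuous network has the same trajectory as the Borel network with probability at least $1-N\varepsilon$.

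Finally, approximate the continuous modules uniformly by polynomials or, for $n=1$, by one-hidden-layer networks. The latter are uniformly dense on compact sets for every continuous non-polynomial activation [18]. Under Peri-LN, approximate the underlying sphere-valued map and then normalize. The trajectories converge on the event that all states have nonzero columns, which completes the proof. ∎

### Proof of Theorem 2

Every network satisfies $\ell(X_0,X_N)\ge\Phi_1(X_0;X_0+f_1(\Theta_0))$. Conditioning on $\Theta_0$ gives $J(f)\ge J^*$.

For the converse, note that $\Phi_1(X_0;\cdot)$ is constant under Pre-LN. Under Peri-LN it is continuous, being a minimum over a compact set. By dominated convergence, the conditional expectation in (3) is almost surely continuous in $V$.

Fix a dense sequence in each $\mathcal V_i$. Let $V_1$ minimize this conditional expectation among the first $k$ points of the first sequence. Let $(V_2,\dots,V_N)$ minimize $\ell(X_0,X_0+\sum_iV_i)$ among the first $k'$ points of the other sequences. Breaking ties by index defines a plan. Letting first $k'\to\infty$ and then $k\to\infty$, its expected loss tends to $J^*$ by dominated convergence.

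For each such plan, Theorem 1 gives networks with uniformly bounded modules whose outputs converge in probability to $X_0+\sum_iV_i$. Their losses converge to the loss of the plan, again by dominated convergence. ∎

### Proof of Corollary 3

For (a), apply Theorem 1 with $V_1=0$ and $V_2=F(X_0)-X_0$. The modules are uniformly bounded, so convergence in probability implies convergence in $L^p$.

For (b), partition a ball containing all tokens into small cells $1,\dots,K$. Let $\bar X$ be obtained from $X_0$ by replacing each token with a fixed representative of its cell. For a fine partition, $|F(\bar X)-F(X_0)|\le\varepsilon$. Define unit vectors

$$u_k=\big(\sqrt{1-t_k^2},\,t_k,\,0,\dots,0\big),\qquad t_k=(n+1)^{-k}.$$

Set the first two attention modules to zero. Apply (a) to the average of the laws of the tokens. The first two feedforward sublayers then send a token in cell $k$ to $u_k$, with arbitrarily small $L^p$ error.

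In the third attention module, take zero queries and keys and the value-output matrix $e_3e_2^\top$. On exact codes $u_{k_1},\dots,u_{k_n}$, token $j$ becomes $u_{k_j}+\frac1n\big(\sum_lt_{k_l}\big)e_3$. Its direction determines $k_j$ and $\sum_lt_{k_l}$. The expansion of this sum in base $n+1$ determines the multiset of cells. By equivariance, these data determine the $j$th column of $F(\bar X)$.

Choose the last feedforward module to approximate the required steps at these finitely many directions. The third block has bounded steps and is continuous at the exact codes. Letting the error of the first two blocks tend to zero finishes the proof. ∎

## Appendix D. Ill-Posedness of Peri-LN

We use the following form of the Kakeya estimates. A $\delta$-tube is the $\delta$-neighborhood of a unit segment.

**Theorem 7 (Córdoba [16]; Wang and Zahl [17, Theorem 1.2]).** *Fix $c_0>0$. Consider at least $c_0\delta^{1-k}$ $\delta$-tubes $T_l$ in the unit ball of $\mathbb R^k$, with $\delta<\frac12$ and $c_0\delta$-separated directions. Let $Y_l\subset T_l$ be measurable sets with $|Y_l|\ge c_0|T_l|$. Then*

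$$\Big|\bigcup_lY_l\Big|\ge\frac{c}{\log(1/\delta)}\quad(k=2),\qquad\quad \Big|\bigcup_lY_l\Big|\ge c_\kappa\,\delta^\kappa\ \text{ for all }\kappa>0\quad(k=3).$$

*The positive constants depend only on $c_0$ and $\kappa$.*

### Proof of Theorem 4

The constants $c,C>0$ below may change from line to line and do not depend on the network. We write $V_i=f_i(\Theta_{i-1})$, and we drop $X_0$ from the arguments of $\Phi_1$.

**Step 1 (Minimization on a ball).** Let $F$ be smooth and convex, with $\langle\nabla F,e\rangle\le-c$ on $\{|v|\le R\}$. A minimizer over this ball lies on the boundary. Write it as $Rq$ with $|q|=1$. Then $\nabla F(Rq)=-\mu q$, where $\mu\ge c$ and $\langle q,e\rangle>0$. By convexity,

$$F(v)-F(Rq)\ge\mu\,(R-\langle q,v\rangle), \tag{5}$$

so the minimizer is unique.

The system $\nabla F(Rq)+\mu q=0$, $|q|^2=1$ has an invertible Jacobian in $(q,\mu)$, because $R\nabla^2F+\mu\,\mathrm{Id}$ is positive definite. By the implicit function theorem, $q$ depends smoothly on any smooth parameters of $F$, and analytically on analytic ones.

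**Step 2 (The excess loss controls the first two steps).** Apply Step 1 to $F=G(z+\cdot)$ with $R=(N-1)\gamma$. By (G1), this is allowed for $z$ in an open ball $B$ about the origin of radius slightly larger than $2+\gamma$. We obtain an analytic unit vector field $q$ on $B$.

The minimizer is reached by $N-1$ equal steps, so $\Phi_1(z)=G(z+Rq(z))$. This function is convex, being a partial minimum of a convex function, and $\nabla\Phi_1(z)=\nabla G(z+Rq(z))$. For $|V|=\gamma$ we have $\gamma-\langle q,V\rangle=|V-\gamma q|^2/(2\gamma)$. Hence (5) gives

$$G(X_N)-\Phi_1(X_1)\ge c\sum_{i\ge2}|V_i-\gamma q(X_1)|^2 .$$

Now apply Step 1 to $F(v)=\mathbb E[\Phi_1(X_0+v)\mid\Theta_0=\theta]$ on the ball of radius $\gamma$. We obtain a smooth minimizer $v^*(\theta)$ with $|v^*|=\gamma$ and $\langle v^*,e\rangle>0$. It satisfies $F(v)-F(v^*)\ge c|v-v^*|^2$ for $|v|=\gamma$. Adding the two inequalities and taking expectations yields

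$$\mathbb E|V_1-v^*(\Theta_0)|^2+\mathbb E|V_2-\gamma q(X_1)|^2\le C\varepsilon .$$

Put $T(x)=x+v^*(\pi(x))$. Since $q$ is Lipschitz on $\{|z|\le2+\gamma\}$, we obtain

$$\mathbb E|X_1-T(X_0)|^2+\mathbb E|V_2-\gamma q(T(X_0))|^2\le C\varepsilon . \tag{6}$$

Both $X_1$ and $T(X_0)$ lie in $\{|z|\ge\frac12\}$, where $\pi$ is Lipschitz.

**Step 3 (The second step depends on the norm).** Suppose that the radial derivative $Dq(z)z$ vanished on all of $B$. Then $q\equiv q(0)$, so $\nabla G$ would be parallel to $q(0)$ on the open set $B+Rq(0)$. By analyticity this would hold everywhere, contradicting (G2). Hence the analytic function $Dq(z)z$ is nonzero on a dense open subset of $B$.

Take a unit vector $\theta\perp e$. Then $v^*(\theta)\notin\mathbb R\theta$. The determinant $\det DT(r\theta)$ is a polynomial in $1/r$ with constant term $1$, so it is nonzero for some $r\in(1,2)$. Moving this point slightly, we find $x^\circ=r^\circ\theta^\circ$ in the open shell such that

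$$v^*(\theta^\circ)\notin\mathbb R\theta^\circ,\qquad \det DT(x^\circ)\ne0,\qquad Dq(T(x^\circ))\,T(x^\circ)\ne0. \tag{7}$$

**Step 4 (Proof of (a)).** On a small ball about $T(x^\circ)$, the law of $T(X_0)$ dominates a positive multiple of Lebesgue measure, and $q$ has nonzero radial derivative. Thus $\gamma q(T(X_0))$ is not almost surely a function of $\pi(T(X_0))$. Its $L^2$ distance from the closed subspace of such functions is positive, and so

$$\mathbb E\big|\gamma q(T(X_0))-f_2(\pi(T(X_0)))\big|^2\ge c .$$

If $\varepsilon=0$, the left side vanishes by (6), a contradiction. If $L<\infty$, then (6) bounds the left side by $C(1+L)^2\varepsilon$. This proves (a).

**Step 5 (The second module recovers a coordinate of the input).** Write points near $x^\circ$ as $x=b(\theta^\circ+p)$, with $b>0$ and $p=p(x)\perp\theta^\circ$. For a step $v=v_\parallel\theta^\circ+v_\perp$, a direct computation gives

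$$p(x+v)=p+\frac{w}{b+v_\parallel},\qquad w=v_\perp-v_\parallel\,p . \tag{8}$$

By (7), the vector $w^\circ=v^*(\theta^\circ)_\perp$ is nonzero. Choose orthonormal coordinates $p=(s,z)\in\mathbb R^{d-2}\times\mathbb R$ with $w^\circ$ along the positive $z$-axis. From now on, $z$ denotes this height coordinate.

Let $U=\{b\in I,\ p\in Q\}$ be a small neighborhood of $x^\circ$ inside the shell, where $I\subset(1,2)$ is an interval and $Q$ is a coordinate cube. Choose $U$ and $\rho>0$ so small that, for $x\in U$,

$$|v-v^*(\pi(x))|\le\rho\quad\Longrightarrow\quad|w-w^\circ|\le|w^\circ|/2 .$$

The kernel of $D\pi$ is the radial direction. By (7), the map $\Lambda(x)=\big(\pi(T(x)),\gamma q(T(x))\big)$ is therefore an immersion at $x^\circ$. After shrinking $U$, it is bi-Lipschitz on $U$. Lipschitz extension gives a Lipschitz function $\Psi$ on $\mathbb R^d\times\mathbb R^d$ with $\Psi(\Lambda(x))=z(x)$ for $x\in U$. Define

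$$g(p)=\Psi\big(\theta_p,f_2(\theta_p)\big),\qquad\theta_p=\pi(\theta^\circ+p).$$

Then $g$ is $C(1+L)$-Lipschitz. When $X_0\in U$, we have $b+v_\parallel\in[\frac12,\frac52]$ for $v=V_1$, and so $g(p(X_1))=\Psi(\Theta_1,V_2)$. By (6),

$$\mathbb E\big[\,|g(p(X_1))-z(X_0)|^2\,\mathbf 1_{X_0\in U}\big]\le C\varepsilon. \tag{9}$$

**Step 6 (A small level set).** Set $\eta=C_1\sqrt\varepsilon$, with $C_1$ large, and let $\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small. The density of $(b,p)$ is bounded below on $I\times Q$. By Markov's inequality applied to (6) and (9), at least three quarters of $I\times Q$ satisfy

$$|V_1-v^*(\Theta_0)|\le\rho\qquad\text{and}\qquad|g(p(X_1))-z|\le\eta .$$

Call $p$ *good* if this holds for at least half of the $b\in I$. Then at least half of $Q$ is good.

We now use the input normalization: $V_1$ depends on $p$ but not on $b$. By (8), varying $b$ moves $p(X_1)$ along a line through $p$, with the height changing at speed at least $c$. Hence, for every good $p=(s,z)$, there are a slope $m\in\mathbb R^{d-2}$ with $|m|\le1$ and a set $H\subset[c,C]$ with $|H|\ge c$ such that

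$$|g(s+tm,\,z+t)-z|\le\eta\qquad\text{for all }t\in H. \tag{10}$$

By Fubini's theorem, the heights at which at least a quarter of the slice of $Q$ is good form a set of measure at least $c$. Choose at least $c/\eta$ of these heights, pairwise $5\eta$ apart. For each chosen height $\zeta$, put

$$A_\zeta=\{p:\ |p|\le C_2,\ |g(p)-\zeta|\le2\eta\},$$

where $C_2$ is a large fixed constant. These sets are disjoint, so one of them satisfies

$$|A_\zeta|\le C\eta. \tag{11}$$

If $d=2$, then $\zeta$ is itself a good point, and (10) gives $\zeta+H\subset A_\zeta$. Thus $\eta\ge c$, which is impossible for small $\varepsilon_0$. This proves (d).

**Step 7 (Proof of (b) and (c)).** We may assume that $L<\infty$. Put $\delta=\eta/(C(1+L))$, so that $g$ varies by at most $\eta$ over distance $\delta$. At height $\zeta$, choose at least $c\,\delta^{2-d}$ good points $(s_l,\zeta)$ that are $\delta$-separated. Let $m_l$ and $H_l$ be their data from (10). Then $A_\zeta$ contains each of the sets

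$$\{(s_l+tm_l+\sigma,\ \zeta+t):\ t\in H_l,\ |\sigma|\le\delta\}.$$

Apply the map $(s,\zeta+t)\mapsto(s/t,1/t)$. For $t\in[c,C]$ it changes volumes by bounded factors. It takes these sets to

$$Y_l=\{(m_l+\tau s_l+\tau\sigma,\ \tau):\ 1/\tau\in H_l,\ |\sigma|\le\delta\}.$$

Each $Y_l$ has measure at least $c\,\delta^{d-2}$. It lies within $C\delta$ of a segment with direction $(s_l,1)$, and all these segments lie in a fixed ball. Their directions are $c\delta$-separated. After a fixed dilation, Theorem 7 therefore applies in $\mathbb R^{d-1}$. Together with (11), it gives

$$\eta\ge\frac{c}{\log(1/\delta)}\quad(d=3),\qquad\quad\eta\ge c_\kappa\,\delta^\kappa\quad(d=4).$$

In the first case $1+L\ge c\,\eta\,e^{c/\eta}$. In the second, $1+L\ge c_\kappa'\,\eta^{1-1/\kappa}$ for every $\kappa>0$. By (a), we may take $\varepsilon_0$ so small that $L\ge1$. Since $\eta=C_1\sqrt\varepsilon$, parts (b) and (c) follow. ∎
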